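# Disentangling Disease-Related Features under Unknown Noise in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic model that is to work in a new hospital should rely on disease-related features and ignore domain-dependent ones. Wang et al. proved that such features can be disentangled in a latent generative model, provided that the fitted model uses the true law of the imaging noise. We remove this requirement for smooth models whose latent variables range over a cube. For a generic decoder, every smooth model of the same latent dimension that fits the data recovers the clean images and the noise law up to one translation, and the disentanglement guarantee continues to hold. The noise law is arbitrary and may change with both the domain and the label. The fitted model need not be generic, and the image dimension need only be at least the latent dimension, which is optimal. The proof factorizes the high-frequency expansion of the characteristic function and counts the terms produced by corners. We also remove the exponential-family assumption, admit discrete clinical attributes, and identify the macroscopic features with no diversity condition.

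## I. Introduction

The noise in a medical image depends on the scanner, the dose and the preprocessing. As a result, *its distribution is rarely known and differs between hospitals*. A generative model trained on such images has to decide which variation is signal and which is noise. A wrong decision can put domain-dependent information into the features used for diagnosis.

Wang et al. [1] split the latent variables into macroscopic features $a$, microscopic features $s$ and disease-irrelevant features $z$. Their main theorem identifies the sufficient statistics of each part up to an invertible affine map. It assumes factorized exponential-family priors, a rank condition for each part, and additive noises whose characteristic functions are almost everywhere nonzero. Moreover, the noise laws are not among the parameters: the proof cancels the same characteristic function from the true and the fitted model. If the noise is learned, the conclusion can fail (Sec. IV).

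We show that this failure is exceptional when the latent variables range over a cube. Reweighting the data by a clinical attribute changes the law of the clean image and leaves the noise law unchanged. This gives two views of the same noise. For a generic decoder, these two views determine it.

Our contributions are the following:

1. We prove disentanglement under an unknown noise law that may vary with the domain and the label. The noise needs no moments, no density, no independent coordinates and no condition on its characteristic function.
2. The result holds for a generic true decoder against *all* smooth fitted models of at most the true latent dimension. It holds in every image dimension in which a decoder can be an embedding, including the square case.
3. Whether or not the noise is known, we identify $a$ and the invariant classifier with no exponential family and no diversity condition. The theorem of [1] is a special case of ours.

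## II. Related Work

**Identifiability from Multiple Domains.** Existing results fall into three classes according to how they treat noise. (i) Noiseless models: Kong et al. [4] identify $q$ changing components from $2q+1$ domains, and Li et al. [5] identify their subspace from $q+1$. Manring and Huang [6] use singularities of the source densities instead of domains. (ii) Known noise: this class contains the identifiable VAE [2], the model of Sun et al. [3], and [1]. Our likelihood-ratio step comes from this line of work. (iii) Parametric noise: Lachapelle et al. [7, App. A.4.1] also learn the variance of a Gaussian noise, when the image dimension exceeds the latent one. None of these covers an arbitrary unknown noise law.

**Unknown Noise.** We distinguish two approaches. (i) Operator methods [8], [9] allow very general noise. They split the observation into three blocks that are conditionally independent, or nearly so, and assume that certain integral operators are injective. (ii) The deconvolution theorem of Gassiat, Le Corff and Lehéricy [10] is the closest to our work. It was extended to dependent sequences by Hälvä et al. [11] and applied to support recovery in [12].

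The theorem of [10] treats two dependent signals observed with independent additive noises. It requires a condition on the complex zeros of the joint characteristic function, *for both the true and the fitted signal*. That condition excludes by assumption a fitted model that has absorbed part of the noise, and it does not follow from smoothness and injectivity. We use a related condition on zeros for the true model only, show that it is generic, and *prove* that the fitted model cannot absorb noise. Our attributes also need not follow an additive model.

Two further ideas are borrowed. Eliminating a common convolution factor by a cross relation is standard in blind channel identification [13]. Factorizing exponential sums as polynomials in several variables goes back to Ritt [14].

## III. Methodology

**Problem Setup & Notations.** We observe an image $x\in\mathbb R^D$, attributes $A\in\mathbb R^p$, a label $y\in[K]$ and a domain $d\in[m]$. Every pair $(d,y)$ has positive probability. The latent vector is $v=(s,a,z)\in\mathbb R^n$, and each block has positive dimension. We write $\theta$ for the true model and mark the fitted model with a tilde. For a finite measure $\mu$, put $\hat\mu(\omega)=\int e^{\mathrm i\omega\cdot x}\,d\mu(x)$.

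Sec. III-A gives the model and the result, and Sec. III-B outlines the argument. Formal statements and proofs are in the appendices.

### A. Bayesian Network with Unknown Noise

We keep the graph of [1], and allow the two observation mechanisms to depend on $(d,y)$. Given $(d,y)$,

$$
v\sim p(s|y)\,p(a|y)\,p(z|d),\qquad A\,|\,v\sim Q_{d,y}(\cdot|a),\qquad x=f(v)+\epsilon. \tag{1}
$$

Here $\epsilon$ has law $\nu_{d,y}$ and is independent of $(v,A)$. Each prior is a density that is positive on a fixed Borel set and zero outside it. Coordinates within a block may be dependent.

The decoder $f$ and the attribute channels $a\mapsto Q_{d,y}(\cdot|a)$ are Borel and injective. The channel $A=f_A(a)+\epsilon_A$ of [1] qualifies for every law of $\epsilon_A$, because no probability measure is invariant under a nonzero translation. Binary attributes qualify when their probabilities determine $a$.

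**Theorem III.1 (Informal).** *Let the latent variables range over a cube, let $D\ge n$, and let the true decoder be generic. Suppose that a smooth model of at most the same latent dimension fits the data, with any noise laws. Then it recovers the clean images and the noise laws up to one translation, and $\tilde a=h_a(a)$. If the labels and domains are sufficiently diverse, then also*

$$
\tilde s=h_s(s),\qquad \tilde z=h_z(z).
$$

**Remark 1.** The classifier $p(y|s,a)$ depends only on the class frequencies and the likelihood ratios between labels. Theorem A.3 identifies these ratios with no diversity condition. Hence binary labels suffice to identify the invariant classifier, as a function of the clean image, in any latent dimension.

### B. Removing the Noise by Counting Corners

Let $\mu_0,\mu_1$ be the laws of the clean image under two weightings by the attributes. Eliminating the noise gives the cross relation

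$$
\mu_0*\tilde\mu_1=\mu_1*\tilde\mu_0. \tag{2}
$$

This equation always has the spurious solutions $\tilde\mu_e=\mu_e*\kappa$, where $\kappa$ is any probability measure. We must show that only translates can come from a smooth model.

Along a ray of frequencies, $\hat\mu_e$ expands into finitely many oscillating terms. There is one term for each critical point of a height function on the faces of the cube. Corners give the terms that decay fastest.

For a generic decoder, (2) forces the fitted expansions to equal the true ones times a common factor. If this factor had more than one term, the fitted cube would have too many corners. A growth estimate for entire functions then turns equality of the expansions into equality of the measures.

**Remark 2.** The attributes serve only to produce two latent densities observed through the same noise. Two environments with a shared noise law would serve equally well. Theorem B.4 and Proposition C.1 therefore also apply to auxiliary-variable models such as [2] with latents on a cube, provided that some density ratio differs at two corners.

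## IV. Ablation of the Assumptions

**Genericity cannot be dropped.** Take scalar blocks, the same priors and channels in both models, and

$$
f(s,a,z)=(s,a,z),\qquad \tilde f(s,a,z)=(s+z,a,z).
$$

In each domain let $z'$ be an independent copy of $z$. Put $\epsilon=(z',0,z')$ and $\tilde\epsilon=(0,0,z')$. The two images are $(s+z',a,z+z')$ and $(s+z,a,z+z')$, and they have the same joint law with $A$.

However, the first coordinate of $\tilde f^{-1}(f(v)+c)$ is $s-z$ plus a constant wherever it is defined. The priors can be truncated exponential families that satisfy the rank conditions of [1]. Appending zero coordinates gives the same example for every $D\ge3$.

**The boundary is needed for deconvolution when $D=n$.** Suppose that the fitted latents may range over $\mathbb R^n$. For every true decoder, the identity decoder with the smooth positive densities $\mu_e*N(0,I)$ then solves (2).

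**The dimension bound is optimal.** There is no embedding of an $n$-cube in $\mathbb R^D$ when $D<n$.

## V. Conclusion

For generic smooth decoders on a cube, disentangling disease-related features does not require knowledge of the imaging noise, even when the noise changes with the hospital and the diagnosis. The result concerns population laws and gives no finite-sample rate. Unbounded latents, such as untruncated Gaussians, are covered here only when the image noise is known.

## Appendix A. Formal Description of Theorem III.1

Put $I^n=[0,1]^n$. A function on $I^n$ is *smooth* if it extends to a $C^\infty$ function on $\mathbb R^n$. An *embedding* is a smooth injective map whose derivative is injective everywhere. Embeddings form an open subset of the separable Fréchet space $C^\infty(I^n,\mathbb R^D)$.

**Definition A.1.** A model (1) is *regular* if

- each latent block ranges over a closed unit cube, on which its priors are smooth and positive;
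- $f$ is an embedding;
- $a\mapsto\mathbb E[e^{\mathrm i\eta\cdot A}\mid a,d,y]$ is smooth for all $\eta,d,y$.

The last condition holds for $A=f_A(a)+\epsilon_A$ with smooth $f_A$ and arbitrary $\epsilon_A$. It also holds for finitely valued attributes with smooth probabilities. Regularity places no restriction on $\nu_{d,y}$.

**Definition A.2.** A subset of $C^\infty(I^n,\mathbb R^D)$ is *thin* if it is covered by countably many closed sets $Z$ with the following property. For some finite-dimensional space $V$ of polynomial maps, depending on $Z$, every translate of $V$ meets $Z$ in a Lebesgue-null set.

Each such $Z$ has empty interior, so thin sets are meagre. They are also shy in the sense of [15]. In particular, add to any smooth map a random power series that converges in $C^\infty$ and has independent coefficients with densities. By Fubini's theorem, the sum avoids a given thin set almost surely.

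Define the vectors of log-likelihood ratios

$$
\Lambda^u(u)=\Big(\log\frac{p(u|o)}{p(u|1)}\Big)_{o\ge2},
$$

where $o=y$ for $u\in\{s,a\}$ and $o=d$ for $u=z$.

**Theorem A.3.** *Let $\theta,\tilde\theta$ be models (1) that give the same law of $(x,A)$ for every $(d,y)$. Assume one of the following.*

- **(U)** *Both models are regular, $\tilde n\le n\le D$, and $f\notin\mathcal N$. Here $\mathcal N$ is a thin set determined by $D$ and by the priors and attribute channels of $\theta$. The laws $\nu_{d,y}$ and $\tilde\nu_{d,y}$ are arbitrary.*
- **(K)** *For every $(d,y)$, we have $\tilde\nu_{d,y}=\nu_{d,y}$, and $\hat\nu_{d,y}$ is nonzero on a dense set.*

*Then there is $c\in\mathbb R^D$ such that $\nu_{d,y}=\tilde\nu_{d,y}*\delta_c$ for all $(d,y)$. Under (U), $\tilde n=n$. The vector*

$$
(\tilde s,\tilde a,\tilde z)=h(v):=\tilde f^{-1}(f(v)+c)
$$

*is defined almost everywhere and follows the priors of $\tilde\theta$. The following identities hold almost everywhere.*

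1. *$\tilde a=h_a(a)$ for an injective $h_a$, and $\tilde\Lambda^u(\tilde u)=\Lambda^u(u)$ for $u=s,a,z$.*
2. *If $\Lambda^s$ and $\Lambda^z$ are injective, then $\tilde s=h_s(s)$ and $\tilde z=h_z(z)$ for injective $h_s,h_z$.*
3. *Suppose that, for a block $u$, both priors are exponential families with statistics $\mathbf T^u,\tilde{\mathbf T}^u$ of equal length. Suppose that no nontrivial linear combination of the entries of $\mathbf T^u$ is almost everywhere constant. Suppose also that the matrix $\bar\Gamma^u$, whose rows are the differences $\Gamma^u_o-\Gamma^u_1$ of natural parameters, has full column rank. Then $\tilde{\mathbf T}^u(\tilde u)=M_u\mathbf T^u(u)+b_u$ with $M_u$ invertible.*

Part 3 under (K), applied to all three blocks, gives the theorem of [1], with linear independence of the statistics understood modulo constants as usual.

*Proof.* We use Theorem B.4 and Proposition C.1, which are proved below.

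**Step 1: the clean data.** Fix $(d,y)$ and omit it from the notation. For a bounded Borel function $g$, put

$$
\mu^g(B)=\mathbb E\big[g(A)\mathbf 1\{f(v)\in B\}\big].
$$

Equality of the observed laws gives

$$
\hat\mu^g\,\hat\nu=\hat{\tilde\mu}^g\,\hat{\tilde\nu}. \tag{3}
$$

We claim that $\tilde\mu^g=\mu^g*\delta_c$ for all $g$. Under (K), this follows from (3) and continuity, with $c=0$.

Assume (U). Two distinct corners of the $a$-cube give different attribute laws. We can therefore choose

$$
g_1(A)=\tfrac12+\tfrac14\cos(\eta\cdot A+\beta)
$$

so that $\mathbb E[g_1(A)|a]$ differs at these corners. Put $g_0=1-g_1$ and

$$
\rho_e(v)=p(v)\,\frac{\mathbb E[g_e(A)|a]}{\mathbb E[g_e(A)]},\qquad e=0,1.
$$

Define $\tilde\rho_e$ in the same way. The denominators agree in the two models because $A$ is observed. All four functions are smooth positive densities, and $\rho_1/\rho_0$ differs at two corners of $I^n$.

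The densities $\rho_e$ do not involve $f$. Let $\mathcal N$ be the union over $(d,y)$ of the thin sets that Proposition C.1 assigns to them.

Let $\mu_e$ be the image of $\rho_e$ under $f$, and $\tilde\mu_e$ the image of $\tilde\rho_e$ under $\tilde f$. By (3),

$$
\hat\nu\,\big(\hat\mu_0\hat{\tilde\mu}_1-\hat\mu_1\hat{\tilde\mu}_0\big)=0.
$$

The first factor is nonzero near the origin. The second is analytic, since the measures have compact support. Hence (2) holds, and Theorem B.4 gives $\tilde n=n$ and $\tilde\mu_e=\mu_e*\delta_c$.

Since $g_0+g_1=1$, the claim holds for $g=1$. The analytic function $\hat\mu^1$ is nonzero on a dense set, so (3) gives $\nu=\tilde\nu*\delta_c$. For general $g$, (3) now gives $\hat{\tilde\mu}^g(\omega)=e^{\mathrm i\omega\cdot c}\hat\mu^g(\omega)$ near the origin. By analyticity this holds everywhere, which proves the claim.

Taking supports gives $\tilde f(I^n)=f(I^n)+c$. These sets are compact and do not depend on $(d,y)$, so neither does $c$.

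**Step 2: part 1.** By Step 1, for every $(d,y)$ the pair $(h(v),A)$ has the law of the fitted latents and attributes. The map $h$ is Borel and injective, so it has a Borel inverse on its image. Conditioning on $v$ gives

$$
Q_{d,y}(\cdot|a)=\tilde Q_{d,y}(\cdot|\tilde a)\quad\text{almost surely}.
$$

Both channels are injective, so $\tilde a=h_a(a)$ for an injective Borel map $h_a$. All pairs $(d,y)$ have the same latent null sets, so one map $h_a$ serves for all of them.

Injective Borel maps preserve likelihood ratios. Applying this to $h_a$ gives $\tilde\Lambda^a(\tilde a)=\Lambda^a(a)$. Applying it to $h$ while $d$ varies gives $\tilde\Lambda^z(\tilde z)=\Lambda^z(z)$. Applying it to $h$ while $y$ varies gives

$$
\tilde\Lambda^s(\tilde s)+\tilde\Lambda^a(\tilde a)=\Lambda^s(s)+\Lambda^a(a).
$$

Subtracting the identity for $a$ proves part 1.

**Step 3: parts 2 and 3.** Under the hypothesis of part 2, each true block is a Borel function of the corresponding fitted block. The product of these three functions agrees almost everywhere with the injective map $h^{-1}$. By Fubini's theorem, each factor is injective outside a null set. Inverting the factors proves part 2.

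For part 3, part 1 reads

$$
\bar\Gamma^u\mathbf T^u(u)=\bar{\tilde\Gamma}^u\tilde{\mathbf T}^u(\tilde u)+\text{const}.
$$

A left inverse of $\bar\Gamma^u$ gives $\mathbf T^u(u)=N\tilde{\mathbf T}^u(\tilde u)+b$ with $N$ square. A nonzero left null vector of $N$ would make a linear combination of the entries of $\mathbf T^u$ constant. Hence $N$ is invertible. ∎

## Appendix B. Deconvolution from Two Densities

For $v\in I^n$, call the coordinate $i$ *free* if $0<v_i<1$. Let $\dim v$ be the number of free coordinates, which is the dimension of the open face containing $v$.

The point $v$ is *critical* for a smooth function $\phi$ if $\partial_i\phi(v)=0$ for every free $i$. Thus all corners and all global extrema are critical. A critical point is *nondegenerate* if the Hessian in its free coordinates is nonsingular and $\partial_i\phi(v)\ne0$ for every other $i$. We call $\phi$ *Morse* if all its critical points are nondegenerate.

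A Morse function has finitely many critical points. Under a small perturbation it stays Morse, its critical points move smoothly within their faces, and no new ones appear. This follows from compactness and the implicit function theorem. Indeed, critical points cannot approach a smaller face, because their limit would be degenerate.

**Lemma B.1.** *Let $f:I^n\to\mathbb R^D$ be an embedding.*

1. *The function $\omega\cdot f$ is Morse for almost every $\omega$. For $\omega$ in an open dense set, it is Morse and its critical points have pairwise distinct values.*
2. *Near a Morse direction, let $v_j(\omega)$ be the critical points and put $t_j(\omega)=\omega\cdot f(v_j(\omega))$. Then $t_j$ is linear on some nonempty open set if and only if $v_j$ is a corner.*
3. *For $\omega\ne0$, every critical point satisfies $\dim v\le n_*:=\min(n,D-1)$.*

*Proof.* Fix an open face with free set $J$. The vectors $\partial_if(v)$ are independent. So for every $J'\subset[n]$, the map

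$$
(v,\omega)\mapsto(\omega\cdot\partial_if(v))_{i\in J'}
$$

is a submersion. By parametric transversality, for almost every $\omega$ zero is a regular value of this map on the face. For $J'=J$, this says that the Hessians are nonsingular. For $J'=J\cup\{i\}$ with $i\notin J$, it says that there are no zeros. Thus $\omega\cdot f$ is Morse for almost every $\omega$.

Criticality gives $\nabla t_j=f(v_j)$. These gradients are distinct because $f$ is injective. Hence coincidences between critical values are nowhere dense, which proves part 1.

The value at a corner is linear in $\omega$. Conversely, if $t_j$ is linear on an open set, then $f(v_j)$ and hence $v_j$ are constant there. For each free $i$, we get $\omega\cdot\partial_if(v_j)=0$ on an open set of $\omega$, which is impossible. So $v_j$ has no free coordinate, which proves part 2.

Part 3 holds because the vectors $\partial_if(v)$ with $i$ free are independent and orthogonal to $\omega$. ∎

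Let $\mathbb F=\mathbb C((\lambda^{-1/2}))$ be the field of formal Laurent series. The *degree* of a nonzero series is $k$ if its leading term is a multiple of $\lambda^{k/2}$.

Let $\mathcal R$ be the ring of finite sums $\sum_t\alpha_tX^t$, with $t\in\mathbb R$ and $\alpha_t\in\mathbb F$. The degree of such a sum is the largest degree of its coefficients. Comparing largest exponents shows that $\mathcal R$ is an integral domain, as is its analogue with coefficients in $\mathbb C$. Applying the latter fact to the parts of top degree shows that degrees add under multiplication.

Substituting $X^t=e^{\mathrm i\lambda t}$, we regard elements of $\mathcal R$ as asymptotic expansions for $\lambda\to+\infty$. Such expansions can be multiplied. They are unique, because a nonzero finite trigonometric sum has positive mean square and so cannot tend to zero.

**Lemma B.2.** *Let $\phi$ be Morse, with critical points $v_j$ and values $t_j$, and let $\rho$ be smooth and positive. Then*

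$$
\lambda^n\int_{I^n}e^{\mathrm i\lambda\phi}\rho\,dv\ \sim\ \sum_j\alpha_jX^{t_j},
\qquad
\alpha_j=c_j\,\rho(v_j)\,\lambda^{(\dim v_j)/2}+\text{lower terms},
$$

*where $c_j\ne0$ does not depend on $\rho$. In particular, $\deg\alpha_j=\dim v_j$.*

*Proof.* Take a fine partition of unity in which one function equals $1$ near each critical point. Near a noncritical point, integrate by parts repeatedly in a free coordinate with $\partial_i\phi\ne0$. There are no boundary terms, so the contribution decays faster than every power of $\lambda$.

Near $v_j$, integrate by parts repeatedly in each nonfree coordinate. The boundary terms give an asymptotic series of integrals over the face of $v_j$. The first of these has the factor $\lambda^{-(n-\dim v_j)}$, and near $v_j$ its amplitude is

$$
\rho\Big/\prod_{i\text{ nonfree}}(\pm\mathrm i\,\partial_i\phi).
$$

Ordinary stationary phase [16, Thm. 7.7.5] expands each face integral as $e^{\mathrm i\lambda t_j}\lambda^{-(\dim v_j)/2}$ times a series in $\lambda^{-1}$. The first coefficient of that series is the amplitude at $v_j$ times a nonzero constant that depends only on the Hessian. ∎

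From now on, $\rho_0,\rho_1$ are smooth positive probability densities on $I^n$ such that **$\rho_1/\rho_0$ takes different values at two corners**.

**Definition B.3.** A direction $\omega$ is *good* for an embedding $f$ if $\phi=\omega\cdot f$ satisfies the following.

- **(G1)** It is Morse and has a critical point with $\dim v=n_*$.
- **(G2)** Its critical values, listed once for each critical point, are linearly independent over $\mathbb Q$.
- **(G3)** The entire functions $\varphi_e(\lambda)=\int e^{\mathrm i\lambda\phi}\rho_e\,dv$, for $e=0,1$, have no common zero.

The embedding is *in general position* if its good directions are dense in some nonempty open set.

**Theorem B.4.** *Let $f:I^n\to\mathbb R^D$ be in general position, and let $\mu_e$ be the image of $\rho_e$ under $f$. Let $\tilde f:I^{\tilde n}\to\mathbb R^D$ be any embedding with $\tilde n\le n$. Let $\tilde\mu_e$ be the image under $\tilde f$ of any smooth positive probability density $\tilde\rho_e$. If (2) holds, then $\tilde n=n$, and there is $c\in\mathbb R^D$ with $\tilde\mu_e=\mu_e*\delta_c$ for $e=0,1$.*

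*Proof.* **Step 1: choice of direction.** By Lemma B.1, there is an open ball $O$ with the following properties. Good directions are dense in $O$, and (G1) holds throughout $O$. The function $\omega\cdot\tilde f$ is Morse with distinct critical values for every $\omega\in O$. The critical values $t_j$ and $\tilde t_l$ of the two models are smooth functions on $O$.

Conditions (G2) and (G3) define dense $G_\delta$ subsets of $O$. For (G3), note that having no common zero in a given closed disc is an open condition. The boundary of the zero set of each integer combination of the $t_j$ and $\tilde t_l$ is nowhere dense. By Baire's theorem, a dense set of $\omega\in O$ are good and also satisfy:

> $(\ast)$ Every integer linear relation among the $t_j$ and $\tilde t_l$ that holds at $\omega$ holds on a neighbourhood of $\omega$.

Fix such an $\omega$. Put $\varphi_e(\lambda)=\hat\mu_e(\lambda\omega)$ and $\tilde\varphi_e(\lambda)=\hat{\tilde\mu}_e(\lambda\omega)$.

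**Step 2: a common factor.** Let

$$
F_e=\sum_j\alpha_{e,j}X^{t_j}
$$

be the expansion of $\lambda^n\varphi_e$, and let $\tilde F_e$ be the expansion of $\lambda^{\tilde n}\tilde\varphi_e$. By (2),

$$
F_0\tilde F_1=F_1\tilde F_0.
$$

The exponents of each $\tilde F_e$ are exactly the fitted critical values. Each coefficient has degree equal to the dimension of the corresponding face.

Number the true critical points so that $v_1,v_2$ are corners at which $\rho_1/\rho_0$ differs. The leading coefficients in Lemma B.2 give

$$
\alpha_{0,1}\alpha_{1,2}-\alpha_{0,2}\alpha_{1,1}\ne0. \tag{4}
$$

By (G2), the elements $X^{\pm t_j}$ generate a Laurent polynomial ring $\mathcal R_0$ over $\mathbb F$, which has unique factorization. By (4), $F_0$ and $F_1$ are nonproportional linear forms in the variables $X^{t_j}$. They are therefore coprime in $\mathcal R_0$.

The ring $\mathcal R$ is a free $\mathcal R_0$-module, with one basis element for each coset of $\sum_j\mathbb Zt_j$ in $\mathbb R$. Applying coprimality to each component shows that $F_0$ divides $\tilde F_0$. Cancelling $F_0$ then gives

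$$
\tilde F_e=F_eG\quad(e=0,1),\qquad G=\sum_{\gamma\in E}g_\gamma X^\gamma. \tag{5}
$$

Here $E$ is finite and nonempty, and $g_\gamma\ne0$ for $\gamma\in E$. Put $g_\gamma=0$ for $\gamma\notin E$.

Condition (G1) and Lemma B.1 give $\deg F_0=n_*$ and $\deg\tilde F_0\le n_*$. Consequently,

$$
\deg g_\gamma\le0\qquad\text{for all }\gamma\in E. \tag{6}
$$

**Step 3: counting corners.** Let $v_i$ be a corner. Call $\gamma\in E$ *$i$-extreme* if $\gamma+t_i-t_j\notin E$ for every $j\ne i$. Here $j$ ranges over all true critical points. Equivalently, $\gamma+t_i$ has exactly one representation as $\gamma'+t_j$ with $\gamma'\in E$.

Start from any element of $E$, and make moves $\gamma\mapsto\gamma+t_i-t_j$ with $j\ne i$ for as long as they stay in $E$. By (G2), no element is visited twice. The process therefore stops at an $i$-extreme element.

If $\gamma$ is $i$-extreme, the coefficient of $X^{\gamma+t_i}$ in $\tilde F_0$ is $g_\gamma\alpha_{0,i}$. It is nonzero, and by (6) its degree is at most zero. Thus $\gamma+t_i$ is the value at a fitted corner. Different extreme pairs $(i,\gamma)$ give different values, by uniqueness of the representation.

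There are at least $2^n$ such pairs and only $2^{\tilde n}\le2^n$ fitted corners. It follows that

- $\tilde n=n$;
- each corner $v_i$ has exactly one $i$-extreme element $\gamma_i$;
- the fitted corner values are exactly the numbers $\gamma_i+t_i$.

Since the moves always end at $\gamma_i$, every $\gamma\in E$ satisfies

$$
\gamma-\gamma_i=\sum_{j\ne i}\ell_j\,(t_j-t_i)\qquad\text{for some integers }\ell_j\ge0. \tag{7}
$$

**Step 4: the factor has one term.** Consider $\tau=\gamma_1+t_2$. For $j\notin\{1,2\}$, the number $\gamma_1+t_2-t_j$ is not in $E$, by (7) with $i=1$ and (G2). The coefficient of $X^\tau$ in $\tilde F_e$ is therefore

$$
g_{\gamma_1}\alpha_{e,2}+g_{\gamma_1+t_2-t_1}\alpha_{e,1}.
$$

By (4) and $g_{\gamma_1}\ne0$, this is nonzero for at least one $e$. So $\tau=\tilde t_l(\omega)$ for some fitted critical point $l$.

Let $l'$ be the fitted corner with value $\gamma_1+t_1$. At $\omega$ we have

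$$
\tilde t_l=\tilde t_{l'}+t_2-t_1.
$$

By $(\ast)$, this holds near $\omega$. The right side is linear in $\omega$, so $l$ is a corner by Lemma B.1.

By Step 3, $\tau=\gamma_i+t_i$ for some corner $v_i$, and this representation is unique. Since also $\tau=\gamma_1+t_2$, we get $i=2$ and $\gamma_2=\gamma_1$.

Now let $\gamma\in E$, and expand $\gamma-\gamma_1$ in the independent numbers $t_j$. By (7) for $i=1$ and for $i=2$, all the coefficients are nonnegative. They also sum to zero, so they all vanish. Hence $E$ has a single element $\gamma$, and

$$
\tilde F_e=g_\gamma X^\gamma F_e,\qquad \deg g_\gamma=0. \tag{8}
$$

The degree is zero because corner coefficients have degree zero in both models.

**Step 5: from expansions to measures.** By (2) and (G3), the function

$$
\kappa(\lambda)=e^{-\mathrm i\gamma\lambda}\frac{\tilde\varphi_0(\lambda)}{\varphi_0(\lambda)}=e^{-\mathrm i\gamma\lambda}\frac{\tilde\varphi_1(\lambda)}{\varphi_1(\lambda)}
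$$

is entire. Let $[t_-,t_+]$ be the range of $\omega\cdot f$. Extrema are critical values, so by (8) the range of $\omega\cdot\tilde f-\gamma$ is the same interval. Write

$$
\kappa(\lambda)=\frac{\int e^{\mathrm i\lambda(\omega\cdot\tilde f-\gamma-t_-)}\tilde\rho_0\,dv}{\int e^{\mathrm i\lambda(\omega\cdot f-t_-)}\rho_0\,dv}.
$$

Both integrals have modulus at most $1$ in the upper half-plane. At $\lambda=\mathrm iR$ with $R\ge1$, the denominator is at least a positive constant times $R^{-n}$. To see this, integrate only over the points within distance $1/R$ of a minimizer. The same argument applies in the lower half-plane with $t_+$ in place of $t_-$. Thus

$$
|\kappa(\pm\mathrm iR)|=O(R^n).
$$

We use two classical facts.

- *Krein's theorem* [17, Ch. 6]. If a nonzero entire function is a quotient of bounded analytic functions in each of the upper and lower half-planes, then it has exponential type. Its type is $\max_\pm\limsup_{R\to\infty}R^{-1}\log|\kappa(\pm\mathrm iR)|$.
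- An entire function of exponential type zero that grows at most polynomially on a line is a polynomial [18, Ch. 6].

Together they show that $\kappa$ is a polynomial. Uniqueness of expansions and (8) give $\kappa=g_\gamma$, which has degree zero. So $\kappa$ is constant, and $\kappa(0)=1$.

We have shown that $\tilde\varphi_e(\lambda)=e^{\mathrm i\gamma\lambda}\varphi_e(\lambda)$ for all $\lambda$. Differentiating at zero gives $\gamma=\omega\cdot c$, where $c$ is the mean of $\tilde\mu_0$ minus the mean of $\mu_0$. Setting $\lambda=1$ gives

$$
\hat{\tilde\mu}_e(\omega)=e^{\mathrm i\omega\cdot c}\hat\mu_e(\omega).
$$

This holds on a dense subset of $O$, and hence everywhere by analyticity. ∎

## Appendix C. General Position Is Generic

**Proposition C.1.** *Let $D\ge n\ge2$, and fix $\rho_0,\rho_1$ as in Appendix B. The embeddings that are not in general position form a thin set.*

*Proof.* We first show that, outside a thin set, a scalar function $\phi\in C^\infty(I^n,\mathbb R)$ is Morse and satisfies (G2) and (G3). The spaces involved are separable and metrizable. It therefore suffices to verify thinness in a closed neighbourhood of each exceptional point.

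**Morse functions.** The non-Morse functions form a closed set. Apply Lemma B.1 to the embedding $v\mapsto(v,\phi(v))$ and rescale the direction. This shows that, for every $\phi$, the function $\phi+b\cdot v$ is Morse for almost every $b$. So the non-Morse functions form a thin set.

**Condition (G2).** Near a Morse function, the derivative of $t_j$ in a direction $\psi$ is $\psi(v_j)$. Given a nonzero integer vector $(\ell_j)$, choose a polynomial $\psi$ with $\sum_j\ell_j\psi(v_j)\ne0$. On a neighbourhood, the zeros of $\sum_j\ell_jt_j$ are then isolated on every line parallel to $\psi$. There are countably many integer vectors, so (G2) fails only on a thin set.

**Condition (G3).** Put $r=\rho_1/\rho_0$, and fix an interior point at which $\nabla r\ne0$. Consider the functions $\phi$ whose gradient at that point is a multiple of $\nabla r$. Since $n\ge2$, linear perturbations show that they form a thin set. For every other $\phi$, the range of $(\phi,r)$ contains an open subset of $\mathbb R^2$.

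Take such a $\phi$, and let $\lambda$ be a common zero of $\varphi_0$ and $\varphi_1$. Then $\sigma=\operatorname{Re}\lambda\ne0$, since the integrands are positive for imaginary $\lambda$. The derivative of $(\varphi_0(\lambda),\varphi_1(\lambda))\in\mathbb C^2$ in the direction of a real polynomial $\psi$ is

$$
\mathrm i\lambda\int\psi\,e^{\mathrm i\lambda\phi}\,(\rho_0,\rho_1)\,dv.
$$

We claim that this real-linear map is onto $\mathbb C^2$. Otherwise, by density of polynomials, some $(b_0,b_1)\in\mathbb C^2\setminus\{0\}$ would satisfy

$$
\operatorname{Re}\big[e^{\mathrm i\sigma\phi}(b_0+b_1r)\big]=0\quad\text{on }I^n.
$$

Varying $r$ and $\phi$ independently over an open set forces $b_0=b_1=0$, a contradiction.

Choose a four-dimensional space $V$ of polynomials on which the derivative is invertible. It stays invertible on a closed neighbourhood $\Delta\times W$ of $(\lambda,\phi)$, where $\Delta$ is a compact disc. The functions in $W$ that have a common zero in $\Delta$ form a closed set.

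On each translate of $V$, the implicit function theorem expresses the solutions locally as smooth functions of $\lambda\in\mathbb C$. They thus lie in countably many smooth images of planar sets, which are null in dimension four. Countably many neighbourhoods $\Delta\times W$ cover all the pairs $(\lambda,\phi)$ under consideration. Hence (G3) fails only on a thin set.

**Passing to decoders.** For $\omega\ne0$, the preimage of a thin set under $f\mapsto\omega\cdot f$ is thin: use the perturbations $\psi\,\omega$ with $\psi\in V$. So, outside a thin set of $f$, the function $\omega\cdot f$ is Morse and satisfies (G2) and (G3) for every nonzero $\omega\in\mathbb Q^D$.

It remains to obtain the critical point required by (G1). Fix $v_0$ with $\dim v_0=n_*$. Since $n_*<D$, for every embedding $f$ there is $\omega_0\ne0$ such that $v_0$ is critical for $\omega_0\cdot f$. If $D>n$, then $v_0$ has no nonfree coordinate. If $D=n$, it has one, and the derivative in that coordinate is nonzero because the derivative of $f$ is invertible.

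Adding $b\,|v-v_0|^2$ to $f$, with $b\in\mathbb R^D$, preserves the first derivatives at $v_0$. It adds $2(\omega_0\cdot b)$ times the identity to the Hessian. So $v_0$ is nondegenerate for almost every $b$.

Having a nondegenerate critical point of dimension $n_*$ in some direction is an open condition on embeddings. By the preceding paragraph, it fails only on a thin set. Such a critical point persists on an open set of directions. Outside the thin sets already removed, all nonzero rational directions in that open set are good. Therefore $f$ is in general position. ∎
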